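# How Large a Sample Does a Noise-Tolerant Occam Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noise-tolerant Occam algorithm, in the sense of Sakakibara, takes a sufficiently large sample with random classification noise and finds a hypothesis whose disagreement rate is not much above the noise rate. The target itself is usually such a hypothesis once the sample has constant size. In this article, we ask how large the sample must be before one can be found efficiently. For decision lists with terms of size $r$ and for decision trees of rank $r$ over $n$ variables, the answer is $n^{r\pm o(1)}$ unless NP has polynomial-size circuits. First, we show that fitting a decision list is NP-hard even when all the errors are independent random flips, at any fixed positive rate. Next, we extend the hardness to samples of size $n^{r-c}$ for every $c>0$. Finally, we give a matching algorithm, and show that in quasi-polynomial time a sample of constant size is enough if the hypothesis may have twice the term size or rank.

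**Keywords.** noisy examples, Occam algorithms, decision lists, decision trees, hardness of approximation, semi-random instances

## 1. Introduction

A basic way to learn in the model of Valiant (1984) is to find a simple hypothesis that fits the sample (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987). Without noise, this takes polynomial time for $r$-DL, the decision lists with terms of size at most $r$ (Rivest, 1987), and for $r$-DT, the decision trees of rank at most $r$ (Ehrenfeucht & Haussler, 1989). Both algorithms work on samples of every size.

When an adversary corrupts a small fraction of the labels, fitting a decision list is NP-hard, even approximately. The *classification noise process* of Angluin and Laird (1988) is milder, since it flips each label independently with probability $\eta<1/2$. For this process, Sakakibara (1993) gave *noise-tolerant Occam algorithms* for both classes. In polynomial time they find a hypothesis that disagrees with little more than an $\eta$ fraction of the sample, provided that the sample is sufficiently large.

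In this article we study that proviso. It has no counterpart in the noiseless case, and it is not needed for a good hypothesis to exist. It could therefore be an artifact of the analysis, which asks for about $n^{2r}$ examples for lists and $n^{r+1}$ for trees. We show that it is necessary, and we determine the exponent.

- For every fixed rational noise rate in $(0,1/2)$ and every $c>0$, neither class has a noise-tolerant Occam algorithm that works from $n^{r-c}$ examples on, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (theorem 10). This is our main result.
- Both classes have one that works from $n^r\,\mathrm{polylog}(n)$ examples on (theorem 14).

The hardness has two consequences. Minimizing disagreements is hard to approximate on the very samples that the classification noise process produces. Also, if the noise is persistent, no polynomial sample size is enough (corollary 8).

The difficulty in the proof is that a reduction must produce noisy values of a target that encodes an NP witness, without knowing the witness. We give each witness many encodings, so that the noisy labels of a random encoding are almost independent of the witness. We then place one such instance among many solved ones to reach the full sample size.

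## 2. Noise-tolerant Occam algorithms and their thresholds

### 2.1. Decision lists and decision trees

A *term* is a conjunction of literals on distinct variables, and its *size* is the number of literals. The empty term is **true**. A *decision list* is a sequence of *rules* $(t,v)$, where $t$ is a term and $v\in\{0,1\}$ is a label. Its last term is **true**. Its value on an assignment is the label of the first rule whose term is satisfied. The class $r$-DL consists of the lists whose terms have size at most $r$.

The *rank* of a leaf is 0. A decision tree whose two subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if these differ, and $r_0+1$ otherwise. The class $r$-DT consists of the trees of rank at most $r$. Such a tree can be converted efficiently into a list in $r$-DL (Blum, 1992). Throughout, $r\ge1$ is fixed.

### 2.2. The threshold of an Occam algorithm

Given a target $f$ and a distribution $D$ on $\{0,1\}^n$, the oracle $EX_\eta$ draws $x$ from $D$ and returns it with the label $f(x)$, flipped with probability $\eta$. We write $F(g,S)$ for the number of examples in a sample $S$ with which $g$ disagrees.

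Fix $\epsilon,\delta\in(0,1)$ and a noise bound $\eta_b<1/2$. A *noise-tolerant Occam algorithm* for a class receives a sample $S$ of $m$ examples and runs in time polynomial in $n$ and $m$. It may be randomized. It must output a member $g$ of the class with

$$\frac{F(g,S)}{m}\le \eta_b+\frac{\epsilon(1-2\eta_b)}{4}. \tag{1}$$

We say that it has *threshold* $m_0(n)$ if it succeeds with probability at least $1-\delta$ for every $m\ge m_0(n)$, every target in the class, every $D$, and every $\eta\le\eta_b$.

By Hoeffding's inequality, the target satisfies (1) with this probability as soon as $m\ge 8\ln(1/\delta)/(\epsilon(1-2\eta_b))^2$. Any dependence of the threshold on $n$ therefore has a computational cause.

### 2.3. Previous research results

**Theorem 1 (Sakakibara, 1993)** *For fixed $\epsilon,\delta,\eta_b$, there are noise-tolerant Occam algorithms with threshold $O(n^{2r})$ for $r$-DL and $O(n^{r+1})$ for $r$-DT.*

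**Theorem 2 (Feldman, Guruswami, Raghavendra, & Wu, 2012)** *For every $\zeta>0$, given a sample of which some monomial fits a $1-\zeta$ fraction, it is NP-hard to find a halfspace, and in particular a list in 1-DL, that fits a $1/2+\zeta$ fraction.*

In theorem 2 the reduction chooses where the errors lie, so the theorem does not apply to $EX_\eta$. We know of no earlier NP-hardness result for these classes under independent noise.

Hardness is known for some other partly random problems. Kolla, Makarychev, and Makarychev (2011) treat unique games in which an adversary rewrites randomly chosen constraints. Feige and Grinberg (2020) treat cliques planted adversarially in random graphs.

It is also known that more data can make *learning* computationally easier. Daniely, Linial, and Shalev-Shwartz (2013) prove this for sparse halfspaces under an average-case assumption. The work closest to ours is that of Blanc, Koch, Strassle, and Tan (2025), who derive such tradeoffs from NP-hardness. Their classes are built from NP certificates, and their reduction supplies the labels nondeterministically. Our problem is fitting rather than learning, our classes are the standard ones, and our reduction simulates the labels.

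## 3. Hardness of fitting decision lists to noisy examples

In this section and the next, $\eta=\eta_b\in(0,1/2)$ is a fixed rational and $\beta=1-2\eta$.

### 3.1. Conflict systems

A *conflict system* has $N$ vertices, $q$ colors, and a set of *conflicts* $\{(u,a),(v,a')\}$, where $u\ne v$ are vertices and $a,a'$ are colors. A partial coloring *contains* this conflict if it gives $u$ the color $a$ and $v$ the color $a'$. A *solution* is a coloring of all vertices that contains no conflict.

**Lemma 3** *For every $\gamma>0$ there are constants $q$ and $d\ge2$ such that the following cases are NP-hard to distinguish, for systems in which each vertex occurs in at most $d$ conflicts.*

- *YES: there is a solution.*
- *NO: every coloring of at least $\gamma N$ vertices contains a conflict.*

*Proof.* A label cover instance is a bipartite graph in which each edge carries a map from left colors to right colors. A coloring satisfies an edge if the map sends the color of its left end to that of its right end. It is NP-hard to distinguish satisfiable instances from those in which less than a $\gamma$ fraction of the edges can be satisfied. This holds for simple biregular graphs with constant degrees and constantly many colors (Arora et al., 1998; Feige, 1998; Raz, 1998).

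Take the left vertices, and declare a conflict whenever two colored vertices are mapped to different colors at a common neighbor. A satisfying coloring gives a solution. Conversely, a conflict-free coloring of $\gamma N$ left vertices extends to a coloring that satisfies all their edges. □

We choose constants in the following order:

$$b=\lceil 8/\eta\rceil,\qquad B=b+2,\qquad C=2B,\qquad \gamma=\frac{\beta}{16C}.$$

Lemma 3 then gives $q$ and $d$. Let $\omega=\beta/(16d)$, and let $\rho>0$ be a rational that is sufficiently small in terms of all these. Finally put

$$\kappa=\rho^5,\qquad \epsilon_0=\frac{\beta\kappa}{8d},\qquad K=N^b,\qquad G=\Big\lceil\frac{\ln N}{\kappa}\Big\rceil,\qquad h=\kappa G .$$

Thus $\epsilon_0$ depends only on $\eta$, and $\ln N\le h\le\ln N+1$. Asymptotic notation refers to $N\to\infty$.

### 3.2. Simulating the noisy oracle

Let $\Phi$ be a conflict system. For each vertex $u$ and color $a$ we introduce a *group* of $K$ variables $x_{u,a,1},\dots,x_{u,a,K}$. There are $n_0=qNK\le N^B$ variables in all.

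The distribution $D_\Phi$ is the uniform mixture of $H$ *cells*, one for each vertex and one for each conflict. Hence $N\le H\le dN$. Within a cell the variables are independent.

- In the cell of a vertex $u$, each variable of $u$ is 0 with probability $\kappa$. All other variables are 0.
- In the cell of a conflict $\{(u,a),(v,a')\}$, each variable in the groups $(u,a)$ and $(v,a')$ is 0 with probability $\rho^2$. The remaining variables of $u$ and $v$ are 1. All other variables are 0.

Given a solution $\sigma$, choose indices $i_u\in\{1,\dots,K\}$ uniformly and independently, and take the target

$$f=\bigvee_u x_{u,\sigma(u),i_u}.$$

A *real sample* is drawn from $EX_\eta$ for this random target and $D_\Phi$.

A *simulated sample* also draws its assignments from $D_\Phi$, but the distribution of a label depends only on the cell. The label is 0 with probability $p=\eta+\kappa\beta$ in a vertex cell, and with probability $\eta$ in a conflict cell. No solution is needed to draw it.

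Call the sequence of cells from which a sample is drawn *balanced* if every cell occurs between $G/2$ and $2G$ times. If each count is binomial with mean $G$, this fails with probability at most $2He^{-G/8}=o(1)$. In lemmas 4–6 we condition on an arbitrary balanced sequence.

The next lemma is a second-moment form of the soft covering argument of Wyner (1975).

**Lemma 4** *For every solution $\sigma$, the real and simulated samples are at total variation distance $O(N^{-3})$.*

*Proof.* In the cell of a conflict $\{(u,a),(v,a')\}$ we have $\sigma(u)\ne a$ or $\sigma(v)\ne a'$. So $f=1$ there, and the two samples have the same distribution. In the cell of $u$ we have $f=x_{u,\sigma(u),i_u}$. The cells are therefore independent in both samples, and it suffices to consider one vertex cell.

Let $\ell(x,y)$ be the probability that the bit $x$ is reported as $y$, divided by the simulated probability of $y$. Suppose the cell has $g\le2G$ examples. The likelihood ratio of real to simulated is $K^{-1}\sum_i R_i$, where

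$$R_i=\prod_{t=1}^{g}\ell\big(x^{(t)}_{u,\sigma(u),i},\,y^{(t)}\big).$$

In the simulated sample, given the labels, the $R_i$ are independent and have mean 1. Moreover,

$$\mathbf E\,\ell^2=1+\frac{\beta^2\kappa(1-\kappa)}{p(1-p)}\le1+\frac{2\kappa}{\eta}.$$

The likelihood ratio thus has variance at most $e^{4h/\eta}/K=O(N^{-8})$. By the Cauchy–Schwarz inequality, the cell contributes $O(N^{-4})$ to the distance. We sum over the $N$ vertices. □

### 3.3. Recovering a coloring from a decision list

The *surplus* of a set of examples is its number of labels 0 minus its number of labels 1.

**Lemma 5** *With probability $1-o(1)$, a simulated sample $S$ has the following properties.*

1. *In the cell of $u$, each variable of $u$ is 0 on at most $Ch$ examples.*
2. *In the cell of $u$, any two variables of $u$ are both 0 on at most $\omega h$ examples. In the cell of a conflict between $u$ and $v$, any three variables of these vertices are all 0 on at most $\omega h$ examples.*
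3. *If a term of size at most 3 has probability at least $\rho^4/2$ in a cell, then the examples of that cell that satisfy it have surplus at most $-2Ch$.*
4. *The number of labels 0 is at least $\eta|S|+\beta hN/2-o(hN)$.*

*Proof.* A binomial variable with mean at most $\mu$ exceeds $z>\mu$ with probability at most $(e\mu/z)^z$. The means in properties 1 and 2 are at most $2h$ and $2G\rho^6=2\rho h$, respectively. A single instance of property 1 therefore fails with probability at most $(2e/C)^{Ch}\le N^{-2B}$, and there are at most $N^B$ instances. A single instance of property 2 fails with probability at most $(2e\rho/\omega)^{\omega h}$.

For property 3, suppose the term has probability $\pi$ and the cell has $g$ examples, so that $g\pi\ge h/(4\rho)$. The surplus is a sum of independent variables in $\{-1,0,1\}$. Its variance is at most $g\pi$. Since $1-2p\ge\beta/2$, its mean is at most $-\beta g\pi/2$. By Bernstein's inequality, it exceeds $-\beta h/(16\rho)$ with probability $\exp(-\Omega(\beta^2h/\rho))$, with an absolute constant in the exponent. For small $\rho$ we have $\beta/(16\rho)\ge2C$.

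Properties 2 and 3 have $O(N^{3B+1})$ instances. For small $\rho$, each fails with probability at most $N^{-4B}$.

Finally, the vertex cells contain at least $NG/2$ examples. The expected number of labels 0 is thus at least $\eta|S|+\kappa\beta NG/2$. Its standard deviation is $O(\sqrt{hN})$, which gives property 4. □

The densities are chosen to keep a list from fitting the noise in a conflict cell. Each of its first three rules there receives either no examples or so many that their majority is clear. After the third rule, too few examples remain to matter.

**Lemma 6** *If $\Phi$ is a NO instance, then with probability $1-o(1)$ a simulated sample $S$ satisfies $F(L,S)\ge(\eta+\epsilon_0)|S|$ for every $L$ in 1-DL.*

*Proof.* Assume the properties of lemma 5. Find the first rule of $L$ whose term is a negative literal or **true**, replace that term by **true**, and discard the later rules. A variable can be 1 in at most $d+1$ cells, so this changes $F(L,S)$ by at most $2(d+1)G=o(hN)$. Delete every rule that repeats an earlier variable. Now all rules but the last test distinct positive literals.

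Define the *gain* of $L$ in a cell as the surplus of the examples of that cell that $L$ classifies as 0. Then $F(L,S)$ is the number of labels 0 minus the total gain. A rule is *relevant* to a cell if it is the last rule or tests a variable of one of the cell's vertices. Other rules receive no examples of that cell.

*Vertex cells.* By properties 1 and 3, the first relevant rule receives a set of surplus at most $-2Ch$ and leaves at most $Ch$ examples. Hence the gain is at most $Ch$. It is at most 0 if this rule has label 0 or is the last rule. By property 2, it is at most $\omega h$ if the first two relevant rules both have label 1.

In the remaining case the first two relevant rules have labels 1 and 0, in that order. We then call the vertex $u$ *active*, and let $\sigma(u)$ be the color of the variable in the first of these rules.

*Conflict cells.* Each of the first three relevant rules receives the examples satisfying a term of size at most 3. The probability of this term is either 0 or at least $\rho^4/2$, so these rules contribute no positive gain. At most $\omega h$ examples pass them. Hence the gain is at most $\omega h$.

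Now suppose that $u$ and $v$ are active and that the conflict is $\{(u,\sigma(u)),(v,\sigma(v))\}$. Consider the earliest relevant rule other than the first rule on $u$ and the first rule on $v$. It is the second relevant rule for the cell of $u$ or for the cell of $v$, so its label is 0. At most two relevant rules precede it, and each tests a variable that is 0 with probability $\rho^2$ in this cell. It therefore receives a region of probability at least $\rho^4/2$. The gain of this cell is at most $\omega h-2Ch\le-Ch$.

*The total.* Let $A$ be the number of active vertices, and $V$ the number of conflicts contained in $\sigma$. Uncoloring one vertex of each such conflict leaves a conflict-free coloring, so $A-V<\gamma N$. The total gain is at most

$$Ch(A-V)+\omega hH\le(C\gamma+\omega d)hN=\beta hN/8 .$$

By property 4, the original list has $F(L,S)\ge\eta|S|+\beta hN/4$ for large $N$. Since $|S|\le2GdN=2dhN/\kappa$, the last term is at least $\epsilon_0|S|$. □

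**Theorem 7** *Let $\epsilon=\epsilon_0$ and fix any $\delta<1$. If 1-DL has a noise-tolerant Occam algorithm with threshold $n^{1/B}$, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Given $\Phi$, draw a simulated sample $S$ of $m=GH\ge n_0^{1/B}$ examples and run the algorithm. Accept if its output $L$ has $F(L,S)<(\eta+\epsilon_0)m$. By lemma 4, a YES instance is accepted with probability at least $1-\delta-o(1)$. By lemma 6, a NO instance is accepted with probability $o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. □

Noise is *persistent* if the label of each assignment is flipped once and for all, independently with probability $\eta$ (Goldman, Kearns, & Schapire, 1990). When $D$ is uniform on many assignments, the target still satisfies (1) with high probability on large samples.

**Corollary 8** *Under persistent noise, with the parameters of theorem 7, no noise-tolerant Occam algorithm for 1-DL has a polynomial threshold unless $\mathrm{NP}=\mathrm{RP}$. This holds even if $D$ is uniform on at least $n^{1/B}$ assignments.*

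*Proof.* Every cell has at least $K$ independent variables that take no value with probability above $1-\kappa$. So the $m$ assignments in the preceding proof are distinct with probability $1-o(1)$. Given distinct assignments, a real sample $S$ is exactly a table of persistently noisy labels.

Run the algorithm on uniform draws from this table, taking at least $m^3$ draws and at least as many as its threshold. With probability $1-o(1)$, every entry has frequency $(1\pm o(1))/m$. An output satisfying (1) then has $F(L,S)<(\eta+\epsilon_0)m$. Lemmas 4 and 6 apply as before. □

## 4. Hardness up to $n^{r-c}$ examples for lists and trees

The simulation of section 3 needs many more variables than examples. To close this gap, we pack many instances into one distribution. Instances will share variables, and we must keep terms of size $r$ from exploiting this.

### 4.1. Packing many instances

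Fix $r\ge1$ and $c>0$. Let $n_1=Nn_0$, and let $w$ be a fixed power of $N$ such that

$$w\ge N^2n_1^{\,r+1}\qquad\text{and}\qquad w^c\ge(rn_1)^r .$$

We use $r-1$ *address groups* of $w$ variables each, and $w$ *blocks* of $n_1$ variables each. The total number $n$ of variables satisfies $w\le n\le rwn_1$. A *slot* consists of one variable from each address group and one block. The number of slots is

$$J=w^r\ge\big(n/(rn_1)\big)^r\ge n^{r-c}.$$

Each slot independently receives a random *embedding* of $\{0,1\}^{n_0}$ into $\{0,1\}^n$, as follows.

1. Its own address variables are fixed to 1. All other address variables and all other blocks are fixed to 0.
2. Its block is divided into $n_0$ segments of $N$ variables. One uniformly chosen variable of segment $i$ is *live* and carries input bit $i$.
3. The other variables of its block are fixed to independent fair bits.

To *restrict* a list to a slot, substitute the fixed values, delete the rules whose terms are falsified, and stop after the first term that has become **true**. The list is *simple* at the slot if all remaining terms have size at most 1. The next lemma is an elementary random restriction argument in the spirit of Håstad (1986).

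**Lemma 9** *With probability $1-o(1)$ over the embeddings, every list in $r$-DL is simple at all but $O(J/N)$ slots.*

*Proof.* There is nothing to prove for $r=1$. Let $r\ge2$, and let $g$ be a sequence of distinct terms of size at most $r$ on one block, containing **true**. Call an embedding *bad for $g$* if the first term of $g$ not falsified by the fixed bits mentions a live variable.

Fill the live variables with fair bits. This gives a uniform string that is independent of the live positions. So the first term that it satisfies mentions a live variable with probability at most $r/N$. Given a bad embedding, this happens with probability at least $2^{-r}$. An embedding is therefore bad for $g$ with probability at most $r2^r/N$.

A *line* is a set of $w$ slots that differ only in one address group. There are at most $rJ$ lines, and $\exp(O(n_1^r\log n_1))$ sequences $g$ for each. We apply Hoeffding's inequality with deviation $1/N$ and use $w\ge N^2n_1^{r+1}$. With probability $1-o(1)$, for every line and every $g$, at most an $(r2^r+1)/N$ fraction of the line's embeddings are bad for $g$.

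Now let $L$ be any list in $r$-DL. For a line along address group $s$, keep the terms of $L$ that do not mention group $s$. Their variables outside the line's block are constant along the line. Substitute these constants, and delete falsified terms and repetitions. This gives a sequence $g$ for the line. All but an $O(1/N)$ fraction of the slots are bad for none of the sequences of their $r-1$ lines.

At such a slot, consider an unfalsified term of $L$ with at least two live variables. It has at most $r-2$ other literals, so it misses some address group. Its part in the block therefore occurs in the sequence of the corresponding line. The first unfalsified term of that sequence has no live variable, so it comes from an earlier rule of $L$ whose term becomes **true**. The term under consideration is thus cut off, and $L$ is simple at the slot. □

Suppose that each slot carries a distribution on $\{0,1\}^{n_0}$ and a monotone disjunction. Let $D$ be the uniform mixture of the embedded distributions. On the support of $D$, all the disjunctions are computed by one tree of rank at most $r$.

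Indeed, the tree scans each address group for its variable of value 1. It then evaluates the disjunction of the embedded targets of the $w$ slots with that address. On a given example, only one block contributes. A disjunction has rank 1, and each scan adds at most 1 to the rank. The same labels are also given by a monotone $r$-DNF, each of whose terms is an address together with one live variable.

### 4.2. Hiding one instance among solved ones

We cannot simulate all the slots, because the errors in lemma 4 would add up. We simulate one slot and fill the others with solved instances supplied as advice. This use of advice follows arguments of Fortnow and Santhanam (2011) and Drucker (2015) on instance compression.

**Theorem 10** *For every rational $\eta\in(0,1/2)$ there is an $\epsilon>0$ with the following property. Let $r\ge1$, $c>0$, $\delta<1$, and $\eta_b=\eta$. If $r$-DL or $r$-DT has a noise-tolerant Occam algorithm with threshold $n^{r-c}$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

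*This holds even if the target is promised to be in $r$-DT, or to be a monotone $r$-DNF, and the output may be any list in $r$-DL.*

*Proof.* Take $\epsilon=\epsilon_0$. It suffices to prove the last statement. Fix $N$ and $H$, let $Y$ be the set of YES instances with these parameters, and fix a solution for each. An *advice* consists of a slot $j$ and, for every other slot, a member of $Y$ with its solution. Given an advice, we test an input $\Phi$ as follows.

1. Put $\Phi$ in slot $j$. Choose all the embeddings, and choose the random target of section 3.2 for every other slot.
2. Draw $m=JGH\ge n^{r-c}$ examples. For each one, choose a uniform slot, draw a simulated example if the slot is $j$ and a real example otherwise, and embed it.
3. Run the algorithm. Accept if its output is simple at $j$ and disagrees with less than an $\eta+\epsilon_0$ fraction of the examples of slot $j$.

Each cell of slot $j$ receives a binomial number of examples with mean $G$. By lemma 6, a NO instance is therefore accepted with probability $o(1)$, whatever the advice.

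Next, let $\mu$ be any distribution on $Y$. Draw the input and the other $J-1$ instances independently from $\mu$, and choose $j$ uniformly. By lemma 4, making slot $j$ real changes the acceptance probability by $o(1)$. After this change, the whole sample comes from $EX_\eta$ for a permitted target. Moreover, $j$ is independent of the instances in the slots, the embeddings, the sample, and the output.

With probability at least $1-\delta-o(1)$, the output satisfies (1), every slot has at most $2GH$ examples, and the conclusion of lemma 9 holds. In that case the slots with disagreement rate at least $\eta+\epsilon_0$ contain at most

$$\frac{\eta+\epsilon_0/4}{\eta+\epsilon_0}\,m\le(1-\epsilon_0/2)\,m$$

examples. So at least $\epsilon_0J/4$ slots have a smaller rate, and the output is simple at all but $O(J/N)$ of them. For large $N$, the test accepts with probability at least $p_0=(1-\delta)\epsilon_0/5$.

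This holds for every $\mu$. By the minimax theorem, some distribution on advice makes the test accept every member of $Y$ with probability at least $p_0$.

Repeat the test polynomially many times with independent advice, and accept if at least a $p_0/2$ fraction of the runs accept. There are only $2^{O(N\log N)}$ inputs, so some fixed choice of advice and random coins is correct on all YES and NO instances. Doing this for each $N$ and $H$ gives polynomial-size circuits for the problem of lemma 3. □

On these samples the target has $(\eta+o(1))m$ disagreements with high probability. Under the same assumption, therefore, no polynomial-time algorithm finds a hypothesis within a factor $1+\epsilon_0\beta/4$ of the minimum number of disagreements on samples from $EX_\eta$.

## 5. An efficient robust algorithm at the threshold

We now show that the exponent in theorem 10 is exact. The bounds in theorem 1 come from a union bound over all the subsamples that the algorithm might examine. We avoid it by randomizing the algorithm, so that no single label has much influence on its choices.

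The tools come from differential privacy. The key idea, to charge an example only until it is covered, is due to Gupta, Ligett, McSherry, Roth, and Talwar (2010). Bun and Fang (2026) apply it to noiseless decision lists. We combine it with random stopping (Liu & Talwar, 2019) and with the principle that stable choices do not overfit (Dwork et al., 2015). The notation of this section is independent of that of sections 3 and 4.

### 5.1. Nested lists

Let $\mathcal T$ be the set of terms of size at most $k$, and let $M=|\mathcal T|$. A *nested list* of depth 0 is a labeled leaf. A nested list of depth $j$ is a decision list over $\mathcal T$ whose rules lead to nested lists of depth $j-1$. Its *shape* is obtained by erasing the labels of the leaves.

Depth 1 gives $k$-DL. Depth $r$ with $k=1$ gives $r$-DT, because a tree of rank $j\ge1$ has a subtree at the root of rank less than $j$. We treat both cases together by taking a target of depth $r$ over $\mathcal T$.

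Let $c_r$ be a sufficiently large constant depending on $r$, and put

$$\alpha=\frac{\epsilon(1-2\eta_b)}8,\qquad \theta=\eta_b+\alpha,\qquad W=\frac{4Mm}{\alpha\delta},\qquad \phi=W^{-(r+2)},$$

$$\Lambda=c_r\ln W,\qquad \lambda=\frac{\alpha}{2(5\Lambda)^r},\qquad \tau=\lceil\Lambda/\alpha\rceil .$$

For a set $I$ of examples, let $I_t$ be the subset satisfying $t$. Let $e(I)$ be the number of minority labels in $I$ minus $\theta|I|$. The algorithm calls $TRY_r$ of figure 1 on the whole sample and gives each leaf its majority label.

> **ALGORITHM** $TRY_j(I)$
>
> **Input:** A nonempty set $I$ of examples.
>
> **Output:** A shape of depth $j$, or "none".
>
> **Procedure:**
>
> 1. If $j=0$, return a leaf with probability $\min\{1,\exp(-\lambda(e(I)-\tau))\}$, and "none" otherwise.
> 2. While $I$ is nonempty, perform a *stage of level $j$*. That is, repeat the following until an outcome is reached.
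>    - With probability $\phi$, the outcome is *abort*: return "none".
>    - Otherwise choose $t\in\mathcal T$ uniformly. If $I_t$ is nonempty and $TRY_{j-1}(I_t)$ returns a shape $T$, the outcome is $(t,T)$: append it to the list and remove $I_t$ from $I$.
> 3. Replace the last term by **true** and return the list.

*Figure 1.* Randomized construction of a nested list.

An outcome $(t,T)$ is said to *cover* $I_t$. A call has at most $M$ stages, so the final output has at most $M^r$ leaves.

### 5.2. Analysis

We fix the assignments and the target, so that only the noise and the algorithm's coins are random. Put

$$s_j=\lambda(5\Lambda)^j,\qquad \Delta_j=(4rM/\phi)^je^{-\Lambda},\qquad \psi=me^{-\Lambda}+2m\Delta_r/\alpha .$$

Then $s_r=\alpha/2$. For large $c_r$ we also have $\Delta_r\le\lambda$ and $\psi\le\phi$.

A *walk of level $j$* is a sequence of at most $rM$ stages of levels at most $j$, subject to two conditions. First, the set and level of each stage, and the decision to stop, are determined by the earlier outcomes without reference to the noisy labels. Second, a covered example belongs to the set of no later stage. The *transcript* of a walk is its sequence of outcomes. For $j\ge1$, a call of $TRY_j$ is a walk of level $j$.

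**Lemma 11** *Let $P$ and $P'$ be the distributions of the transcript of a walk of level $j\le r$ under two labelings that differ at one example $i$. Then $P'(E)\le e^{s_j}P(E)+\Delta_j$ for every event $E$.*

*Proof.* We use induction on $j$. Write $s=s_{j-1}$ and $\Delta=\Delta_{j-1}$. Every recursive call satisfies the inequality with $(s,\Delta)$, in both directions, for events consisting of successful outputs. For $TRY_0$ this holds because one label changes $e(I)$ by at most 1. For higher levels it is the inductive hypothesis.

A stage chooses its outcome with probability proportional to a weight. The weight of abort is $\phi$. The weight of $(t,T)$ is $(1-\phi)/M$ times the probability that the call on $I_t$ returns $T$. Let $Z,Z'\ge\phi$ be the total weights under the two labelings.

Call an outcome a *hit* if it covers $i$, and let $p$ be the probability of a hit at this stage under $P$. Only hits have different weights under the two labelings. Their total weight under $P'$ is at least $e^{-s}(pZ-\Delta)$. Hence $Z'\ge Z(1-sp-\Delta/\phi)$, and

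$$Z/Z'\le\exp(2sp+2\Delta/\phi).$$

Define the *risk* of a history without hits as the sum of $p$ over its stages. Put $R=\exp(2s(\Lambda+1)+2rM\Delta/\phi)$, so that $e^sR\le e^{s_j}\le2$. The product of the ratios $Z/Z'$ over a history of risk at most $\Lambda$ and one further stage is at most $R$. There are three kinds of transcripts.

1. Some begin with a history without hits whose risk exceeds $\Lambda$. Since $(1-p)e^p\le1$, the quantity $e^{\mathrm{risk}}$, set to 0 after a hit, is a supermartingale under $P$. The shortest such histories thus have total probability at most $e^{-\Lambda}$ under $P$, and at most $2e^{-\Lambda}$ under $P'$.
2. For each remaining transcript without a hit, $P'\le RP$.
3. Every other transcript consists of a history of risk at most $\Lambda$, a hit, and a continuation whose distribution does not depend on the label of $i$. The weight under $P'$ of any set of hits is at most $e^s$ times its weight under $P$, plus $\Delta$. The same then holds for weighted sums of any $[0,1]$-valued function of the hit, such as the probability of continuing into $E$. Summing over histories gives a factor $e^sR$ and an additive error of at most $rM\Delta/\phi$.

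The total additive error is at most $2e^{-\Lambda}+rM\Delta/\phi\le\Delta_j$. □

Let $\nu(U)$ be the number of flipped labels in a set $U$ of examples.

**Lemma 12** *If $U$ is a function of the transcript of a walk of level $r$, then $\Pr[\nu(U)>\theta|U|+\tau]\le\psi$.*

*Proof.* Let $X=\nu(U)-\theta|U|$ and $u(z)=\mathbf E\big[|U|\,\mathbf 1_{X>z}\big]$. Fix an example $i$ and the noise on all the others. Let $E$ be the collection of sets that contain $i$ and would have $X>z$ if $i$ were flipped. By lemma 11,

$$\Pr[U\in E\mid i\text{ flipped}]\le e^{\alpha/2}\Pr[U\in E]+\Delta_r .$$

Whether or not $i$ is flipped, $U\in E$ implies $i\in U$ and $X>z-1$. Averaging over the other noise and summing over $i$ gives, for $z\ge1$,

$$\theta\,u(z)\le\mathbf E\big[\nu(U)\mathbf 1_{X>z}\big]\le\eta e^{\alpha/2}u(z-1)+\eta m\Delta_r .$$

Now $\eta e^{\alpha/2}/\theta\le e^{\alpha/2}/(1+2\alpha)\le e^{-\alpha}$. So $u(z)\le e^{-\alpha}u(z-1)+m\Delta_r$, and $u(0)\le m$ gives $u(\tau)\le\psi$. Finally, $X>\tau$ implies $|U|\ge1$. □

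**Lemma 13** *The call of $TRY_r$ on the whole sample returns "none" with probability at most $\delta/8$.*

*Proof.* Say that a nonempty set $I$ has *depth $j$* if a nested list of depth $j$ gives its true labels. If $j\ge1$, the first term of that list that meets $I$ cuts out a set $I^*$ of depth $j-1$. We fix such a choice for each $I$ and $j$, independently of the noise.

Consider a walk of at most $(r-j)M$ stages whose transcript may designate a set $I$ of uncovered examples of depth $j$. We claim that the probability that it does so, and that a fresh call $TRY_j(I)$ then returns "none", is at most $q_j$, where

$$q_0=\psi,\qquad q_j=M(4M\phi+2q_{j-1}).$$

For $j=0$ the true labels on $I$ are constant. Hence $e(I)\le\nu(I)-\theta|I|$, and lemma 12 applies.

For $j\ge1$, consider the $l$-th stage of the fresh call, performed on a set $I'$. This set also has depth $j$. Let $a$ be the probability, given the labels, that $TRY_{j-1}$ succeeds on $(I')^*$. The stage aborts with probability at most

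$$\frac{\phi}{\phi+(1-\phi)a/M}\le4M\phi+2(1-a),$$

as one sees by separating the cases $a\ge1/2$ and $a<1/2$. Extend the walk by the first $l-1$ stages of the call, and let it designate $(I')^*$ if stage $l$ is reached. By induction, $1-a$ contributes at most $q_{j-1}$ in expectation. Summing over $l\le M$ proves the claim.

For the empty walk we obtain $q_r\le(2M)^r(\psi+4M\phi)\le1/W\le\delta/8$. □

**Theorem 14** *Nested lists of depth $r$ over $\mathcal T$ have a noise-tolerant Occam algorithm with threshold*

$$O\!\left(\frac{M^r}{\alpha^2}\log^{r+1}\frac{M}{\alpha\delta}\right).$$

*In particular, for fixed $\epsilon,\delta,\eta_b$, the threshold is $O(n^r\log^2n)$ for $r$-DL and $O(n^r\log^{r+1}n)$ for $r$-DT.*

*Proof.* A call makes at most $1/\phi$ repetitions in expectation. So the whole recursion makes at most $2\phi^{-r}$ repetitions and $\phi^{-r}$ calls of $TRY_0$ in expectation. We stop it after $16\phi^{-r}/\delta$ repetitions. This gives polynomial running time and adds at most $\delta/8$ to the failure probability.

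The probability that some call accepts a leaf with $e(I)>\tau+\Lambda/\lambda$ is at most $\phi^{-r}e^{-\Lambda}\le\delta/8$. By lemma 13, with probability at least $1-3\delta/8$ we therefore obtain a hypothesis $g$ with

$$F(g,S)\le\theta m+M^r(\tau+\Lambda/\lambda).$$

Since $\tau+\Lambda/\lambda=O(\Lambda^{r+1}/\alpha)$, the last term is at most $\alpha m$ above the stated threshold. This gives (1). □

The same analysis shows that the restriction on the output in theorem 10 matters.

**Theorem 15** *Fix $r,\epsilon,\delta,\eta_b$. For targets in $r$-DL (respectively $r$-DT), a randomized algorithm running in time $2^{\mathrm{polylog}(nm)}$ finds a hypothesis in $2r$-DL (respectively $2r$-DT) that satisfies (1) with probability at least $1-\delta$. It does so for every $m$ above a constant independent of $n$.*

*Proof.* Use the parameters above with $\alpha=\epsilon(1-2\eta_b)/12$, and put $Q=(\tau+\Lambda/\lambda)/\alpha=\mathrm{polylog}(nm)$. On at most $Q$ examples we can minimize disagreements over the target class exactly. We try all labelings and run the consistency algorithm of Rivest, or that of Ehrenfeucht and Haussler, on each. If $m\le Q$, this suffices by section 2.2.

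Otherwise, run the algorithm of theorem 14. Except with probability $3\delta/8$, it returns a hypothesis in which every leaf with more than $Q$ examples has disagreement rate at most $\theta+\alpha$. Replace each other leaf by an optimal member of the target class for its examples. For trees, the resulting rank is at most $2r$. For lists, we conjoin the term of the leaf with each term of its replacement, which gives terms of size at most $2r$.

Let $U$ be the set of examples at the replaced leaves. The replacements make at most $\nu(U)$ errors, since the target is a candidate at each leaf. By lemma 12, $\nu(U)\le\theta|U|+\tau$ except with probability $\psi\le\delta/8$. The total number of disagreements is thus at most $(\theta+\alpha)m+\tau\le(\eta_b+3\alpha)m$. □

## 6. Conclusions

We have determined how large a "sufficiently large" sample is for noise-tolerant Occam algorithms. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best threshold for both $r$-DL and $r$-DT is $n^{r\pm o(1)}$. Without noise, samples of every size can be fitted efficiently. With any fixed positive rate of independent noise, fitting is hard on samples almost as large as those needed for distribution-free learning, although the target itself fits them well enough.

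Three questions remain. Our constant $\epsilon_0$ is small, and we do not know the least disagreement rate that can be reached efficiently at all sample sizes. We do not know whether the assumption $\mathrm{NP}\ne\mathrm{RP}$ of theorem 7 suffices for theorem 10. It is also open whether the algorithm of theorem 15 can be made to run in polynomial time.
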